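# Topological rigidity at infinity for linear delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear control system with discrete delays, compact convex control range, and an invertible state coefficient at the largest delay induces a semiflow on the projective Poincaré bundle. It is proved that topological equivalence of two such semiflows forces their characteristic functions to agree up to the unit of time and a real translation. The same holds for the projectivized solution semigroups. If the invertible coefficient has simple eigenvalues, the projectivized semigroups are topologically equivalent exactly when the semigroups are linearly similar, up to the unit of time and an exponential factor. No system with an invertible coefficient at the largest delay is structurally stable at infinity, and scalar equations with $p$ delays have exactly $2p-1$ moduli on projective space.

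## 1. Introduction

We ask how much of a linear delay system can be recovered from the topology of its trajectories at infinity. The systems have the form

$$\dot x(t)=\sum_{i=0}^pA_ix(t-h_i)+\sum_{i=0}^pB_iu(t-h_i),\qquad u\in\mathcal U, \tag{1.1}$$

with $A_i\in\mathbb R^{n\times n}$, $B_i\in\mathbb R^{n\times m}$, $p\ge1$, and $0=h_0<\dots<h_p=:h$. The controls are the measurable functions on $\mathbb R$ with values in a nonvoid compact convex set $\Omega\subset\mathbb R^m$, and $\mathcal U$ carries the weak\* topology. **Throughout the paper, all systems satisfy $\det A_p\neq0$.** This is the condition under which the solution semigroup $T(t)$ of the homogeneous equation on

$$M_2=\mathbb R^n\times L^2([-h,0],\mathbb R^n)$$

is injective [6, Proposition 3.5], and hence induces a semiflow $\mathbb PT$ on projective space. The characteristic function is

$$\chi(\lambda)=\det\Delta(\lambda),\qquad \Delta(\lambda)=\lambda I-\sum_{i=0}^pe^{-h_i\lambda}A_i .$$

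Colonius [6] associates with (1.1) an affine control semiflow $\Phi$ on $\mathcal U\times M_2$ and a linear lift $\Phi^1$. He obtains a Selgrade decomposition for the semiflow $\mathbb P\Phi^1$ on the projective Poincaré bundle $\mathcal U\times\mathbb P(M_2\times\mathbb R)$. For hyperbolic systems he also shows that $\Phi$ is conjugate to its linear part [6, Proposition 7.3]; cf. Colonius and Santana [7, 8] for finite dimensions. This conjugacy extends to the Poincaré bundle, so a continuous change of coordinates removes the matrices $B_i$. Our question is how far this can be improved by also simplifying the $A_i$ and the delays.

In finite dimensions much can be simplified. Ayala and Kawan [1], building on Kuiper [11], classify projective flows up to conjugacy and find that the real parts of the eigenvalues matter only through their order. If time may be reparametrized, a generic projective flow is even structurally stable; cf. Example 6.4. Topological equivalence is known to imply linear equivalence, up to the unit of time, for linear flows with purely imaginary spectrum. This is due to Kuiper and Ladis; cf. Berger and Wynne [3]. We are not aware of a classification result for projectivized delay semiflows.

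Our main results show that for delay systems almost nothing can be simplified. Consider a second system (1.1), whose data are marked by a tilde. Its dimensions, delays, and control range are arbitrary. By Theorem 6.2, if the semiflows on the Poincaré bundles, or the semiflows $\mathbb PT$ and $\mathbb P\tilde T$, are topologically equivalent, then $n=\tilde n$ and, for some $c\in\mathbb R$,

$$\tilde h^{\,n}\,\tilde\chi\Big(\frac{\lambda+c}{\tilde h}\Big)=h^n\,\chi\Big(\frac{\lambda}{h}\Big)\quad\text{for all }\lambda\in\mathbb C. \tag{1.2}$$

This needs no hyperbolicity, genericity, or commensurability of the delays. The equivalence need not preserve time, the fibers, or the equator. If $A_p$ has simple eigenvalues, Theorem 7.2 shows that $\mathbb PT$ and $\mathbb P\tilde T$ are topologically equivalent if and only if $\tilde T(\tilde ht)S=e^{ct}ST(ht)$ for a real $c$ and a bounded linear isomorphism $S$. Corollary 6.3 counts the moduli of scalar equations and rules out structural stability. Example 6.4 gives a continuum of pairwise inequivalent semiflows whose restrictions to each of the finite dimensional Selgrade attractors are all equivalent.

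Two facts are responsible. First, $T(t)$ becomes compact exactly at time $h$. A homeomorphism must respect this, so every equivalence preserves periods measured in units of the delay. This makes the imaginary parts of the large characteristic roots visible. Second, these imaginary parts, listed in the order of the real parts, determine $\chi$ up to a translation.

The paper is organized as follows. Section 2 defines equivalences and cites the results of Blumenthal and Latushkin and of Ayala and Kawan that we use. Section 3 describes the roots and the Selgrade sets. Section 4 determines the possible time changes, and Section 5 recovers $\chi$ from the imaginary parts of its zeros. Section 6 proves the rigidity theorem. Section 7 constructs the linear similarity, treats hyperbolic systems, and states what remains open.

**Notation:** The imaginary unit is $\imath$. For a normed space $Y$ we write $\mathbb SY$ for the unit sphere and $\mathbb PY$ for the projective space, and $\mathbb Sy=y/\|y\|$. Spectral notions refer to complexifications. The zeros of $\chi$ are called roots and are counted with multiplicity.

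## 2. Equivalences and attractors

This section collects the general facts about semiflows that we need. All semiflows are continuous, act on metric spaces, and have injective time-$t$ maps.

**Definition 2.1.** A *topological equivalence* of semiflows $\psi$ on $X$ and $\tilde\psi$ on $\tilde X$ is a homeomorphism $H:X\to\tilde X$ such that for every $x\in X$ there is an increasing homeomorphism $\tau_x$ of $[0,\infty)$ with

$$H(\psi_tx)=\tilde\psi_{\tau_x(t)}(Hx)\quad\text{for }t\ge0 .$$

It is a *conjugacy* if one can take $\tau_x(t)=t$ for all $x$ and $t$.

No regularity of $\tau_x$ in $x$ is assumed. The inverse of $H$ is an equivalence with time changes $\tau_x^{-1}$. Equilibria correspond to equilibria, and there we put $\tau_x(t)=t$. The remaining points are called *regular*. They form an open set, which is forward invariant by injectivity.

**Lemma 2.2.** *At regular points $x$ the time change is unique, $\tau_x(t)$ is continuous in $(x,t)$, and*

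$$\tau_x(s+t)=\tau_x(s)+\tau_{\psi_sx}(t). \tag{2.1}$$

*Proof.* By injectivity, $\tilde\psi_sHx=\tilde\psi_{s'}Hx$ implies that $|s-s'|$ is a period of $Hx$. A regular point does not have arbitrarily small positive periods. Hence there is $\varepsilon_0>0$ with $\tilde\psi_sHx\neq\tilde\psi_{s'}Hx$ whenever $0<|s-s'|\le\varepsilon_0$.

Let $x_k\to x$, and let $\tau_k$ be any time change at $x_k$. Suppose that $\tau_k$ does not converge to $\tau_x$ locally uniformly. The intermediate value theorem gives, along a subsequence, times $t_k\to t_*$ and a number $\varepsilon$ with $0<|\varepsilon|\le\varepsilon_0$ such that $\tau_k(t_k)=\tau_x(t_k)+\varepsilon$. In the limit,

$$\tilde\psi_{\tau_x(t_*)+\varepsilon}Hx=H\psi_{t_*}x=\tilde\psi_{\tau_x(t_*)}Hx,$$

a contradiction. This proves continuity and, with $x_k=x$, uniqueness. Since $t\mapsto\tau_x(s+t)-\tau_x(s)$ is a time change at $\psi_sx$, uniqueness gives (2.1). ∎

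A set $\mathcal A$ is an *asymptotically compact attractor* if there is a nonvoid open set $W$ with the following properties; cf. [4, Section 2.1]:

- the closure of $\psi([t_0,\infty)\times W)$ lies in $W$ for some $t_0$;
- every sequence $\psi_{t_k}x_k$ with $t_k\to\infty$ and $x_k\in W$ has a convergent subsequence;
- $\mathcal A$ is the set of all limits obtained in this way.

Its dual repeller is $\mathcal A^*=\{x\mid\omega(x)\cap\mathcal A=\varnothing\}$.

For a linear semiflow $\Psi$, a splitting $\mathcal E\oplus\mathcal F$ into continuous forward invariant subbundles is *exponentially separated* if there are $K,\alpha>0$ with $\|\Psi_tv^-\|\le Ke^{-\alpha t}\|\Psi_tv^+\|$ for all $t\geq0$ and all unit vectors $v^+\in\mathcal E$, $v^-\in\mathcal F$ in a common fiber.

**Theorem 2.3** (Blumenthal and Latushkin [4, Theorems A and B]). *Let $\Psi$ be a semiflow of bounded injective linear operators on $\mathcal B\times Y$, where $Y$ is a separable Banach space and the base flow on the compact metric space $\mathcal B$ is chain transitive. Suppose that the fiber operators are strongly continuous in $(t,b)$ and, for fixed $t$, norm continuous in $b$.*

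*(i) The asymptotically compact attractors of $\mathbb P\Psi$ are exactly the sets $\mathbb P\mathcal E$, where $\mathcal E\oplus\mathcal F$ is exponentially separated and $\mathcal E$ has constant finite positive dimension. In this case $(\mathbb P\mathcal E)^*=\mathbb P\mathcal F$.*

*(ii) These attractors form an at most countable sequence $\mathcal A_1\subsetneq\mathcal A_2\subsetneq\cdots$.*

With $\mathcal A_0=\varnothing$, we call $\mathcal M_l=\mathcal A_l\cap\mathcal A_{l-1}^*$ the *Selgrade sets*. The next result is a special case of the main theorem of [1, Section 5]. It is used only in Section 7.

**Theorem 2.4** (Ayala and Kawan). *Let $C$ and $\tilde C$ be endomorphisms of finite dimensional real vector spaces whose eigenvalues lie on the imaginary axis. If the projective flows of $e^{tC}$ and $e^{t\tilde C}$ are conjugate, then $C$ and $\tilde C$ are similar.*

## 3. Delay equations

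In this section we locate the roots and identify all but finitely many Selgrade sets on the Poincaré bundle.

We use the following standard facts; cf. [9], [10], and [6, Section 3]. The operator $T(h)$ is compact. The generator $A$ has the domain $D(A)=\{(f(0),f)\mid f\in W^{1,2}\}$, and its spectrum consists of the roots. The algebraic multiplicity of an eigenvalue $\lambda$ is its multiplicity as a root, and its eigenvectors are $(v,e^{\lambda\cdot}v)$ with $0\neq v\in\ker\Delta(\lambda)$. Since $\det A_p\ne0$, the generalized eigenvectors span a dense subspace [12, Corollary 5.5].

Let $\sigma_1>\sigma_2>\cdots$ be the real parts of the roots. Let $V_j$ be the sum of the real generalized eigenspaces with real part $\sigma_j$. Denote by $P_j$ the spectral projection onto $V_j^+=V_1\oplus\dots\oplus V_j$ and put $V_j^-=\ker P_j$. The exponential growth bound of $T$ on $V_j^-$ is $\sigma_{j+1}$.

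Two substitutions will serve as normalizations.

**(S1)** Passing to $x(ht)$ and $u(ht)$ gives a system (1.1) with largest delay $1$ and characteristic function $h^n\chi(\lambda/h)$. Its semigroup is similar to $T(ht)$. This substitution is a topological equivalence on projective space and on the Poincaré bundle.

**(S2)** Passing to $e^{-ct}x(t)$ in the homogeneous equation replaces $A_0$ by $A_0-cI$ and $A_i$ by $e^{-ch_i}A_i$ for $i\ge1$. The new characteristic function is $\chi(\lambda+c)$, and the new semigroup is similar to $e^{-ct}T(t)$.

The following asymptotics are classical; cf. Bellman and Cooke [2, Chapter 12]. Put

$$\rho_k=2\pi k,\qquad\Lambda_k=\imath\rho_k-\log\rho_k,\qquad F_0(\zeta)=\det(\imath I-e^{-\zeta}A_p).$$

Fix a horizontal strip of height $2\pi$ with no zero of $F_0$ on its boundary. It contains $n$ zeros $\zeta_1,\dots,\zeta_n$, and $\mu_l=\imath e^{\zeta_l}$ are the eigenvalues of $A_p$.

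**Lemma 3.1.** *Let $h=1$. Then $\rho_k^{-n}\chi(\Lambda_k+\zeta)\to F_0(\zeta)$ locally uniformly. With finitely many exceptions, the roots are numbers*

$$\Lambda_k+\zeta_l+o(1),\qquad l=1,\dots,n,\quad k\to\infty,$$

*and their conjugates. The number $N(\sigma)$ of roots with real part at least $\sigma$ satisfies*

$$N(\sigma)\sim\frac{|\mu_1|+\dots+|\mu_n|}{\pi}\,e^{-\sigma}\quad\text{for }\sigma\to-\infty. \tag{3.1}$$

*Proof.* The convergence follows from

$$\rho_k^{-1}\Delta(\Lambda_k+\zeta)=\Big(\imath+\frac{\zeta-\log\rho_k}{\rho_k}\Big)I-\sum_{i=0}^p\rho_k^{h_i-1}e^{-\imath h_i\rho_k}e^{-h_i\zeta}A_i . \tag{3.2}$$

Every right half plane contains only finitely many roots. For a root $\lambda$, the number $\lambda e^\lambda$ is an eigenvalue of $A_p+\sum_{i<p}e^{(1-h_i)\lambda}A_i$. This matrix tends to the invertible matrix $A_p$ as $\operatorname{Re}\lambda\to-\infty$. Hence $\operatorname{Re}\lambda=-\log|\lambda|+O(1)$, and so $|\lambda|\sim|\operatorname{Im}\lambda|$.

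It follows that the differences $\lambda-\Lambda_k$ lying in the chosen strip are bounded independently of $k$. Hurwitz's theorem now gives the description of the roots. Their real parts are $\log(|\mu_l|/2\pi k)+o(1)$, which gives (3.1). ∎

Next we recall the semiflows of [6]. Put $\theta_tu=u(t+\cdot)$, $b_u(s)=(\sum_iB_iu(s-h_i),0)\in M_2$, and

$$\varphi(t,y,u)=T(t)y+\int_0^tT(t-s)b_u(s)\,ds .$$

The control semiflow is $\Phi_t(u,y)=(\theta_tu,\varphi(t,y,u))$. Its lift to $\mathcal U\times M_2\times\mathbb R$ is

$$\Phi^1_t(u,y,\gamma)=\big(\theta_tu,\;T(t)y+\gamma\varphi(t,0,u),\;\gamma\big). \tag{3.3}$$

The space $\mathcal U$ is compact and metrizable, $\varphi$ is continuous, and $\Phi^1$ satisfies the hypotheses of Theorem 2.3; see [6, Theorems 4.2 and 6.1]. We identify $M_2$ with $M_2\times\{0\}$.

**Proposition 3.2.** *(i) The Selgrade sets of $\mathbb PT$ are $\mathcal M_j=\mathbb PV_j$, $j\ge1$.*

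*(ii) The semiflow $\mathbb P\Phi^1$ has infinitely many Selgrade sets. There is an integer $l_0$ with $\mathcal M_{j+l_0}=\mathcal U\times\mathbb PV_j$ for all large $j$.*

*Proof.* The attractors of $\mathbb PT$ are the sets $\mathbb PV_j^+$ by [6, Theorem 3.3]. Their duals are $\mathbb PV_j^-$ by Theorem 2.3. This gives (i).

For (ii), let $\sigma_j<0$. As in [6, Section 7], define

$$e_j(u)=\int_{-\infty}^0T(-s)(I-P_j)b_u(s)\,ds=\lim_{t\to\infty}(I-P_j)\varphi(t,0,\theta_{-t}u).$$

The limit is uniform in $u$, so $e_j$ is continuous. Moreover, $e_j(\theta_tu)=T(t)e_j(u)+(I-P_j)\varphi(t,0,u)$. Thus

$$\mathcal E_j=\{(u,y^++\gamma e_j(u),\gamma)\mid u\in\mathcal U,\ y^+\in V_j^+,\ \gamma\in\mathbb R\},\qquad\mathcal F_j=\mathcal U\times V_j^-$$

are complementary, continuous, forward invariant subbundles.

On $\mathcal E_j$ the dynamics is $\dot y^+=Ay^++\gamma P_jb_u$, $\dot\gamma=0$. By variation of constants, its solutions grow backward in time at most like $K_\varepsilon e^{(|\sigma_j|+\varepsilon)t}$, uniformly in $u$, for every $\varepsilon>0$. So the image at time $t$ of a unit vector of $\mathcal E_j$ has norm at least a constant times $e^{(\sigma_j-\varepsilon)t}$. Since $\sigma_{j+1}<\sigma_j$, the splitting is exponentially separated. Hence $\mathbb P\mathcal E_j$ is an attractor with dual $\mathbb P\mathcal F_j$.

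Now let $\sigma_{j-1}<0$. Since $e_{j-1}(u)-e_j(u)\in V_j$, we have $\mathcal E_j=\mathcal E_{j-1}\oplus(\mathcal U\times V_j)$. Suppose that $\mathcal E\oplus\mathcal F$ is exponentially separated with $\mathcal E_{j-1}\subsetneq\mathcal E\subsetneq\mathcal E_j$. By dimension, each fiber contains a nonzero vector of $\mathcal E\cap(\mathcal U\times V_j)$ and a nonzero vector of $\mathcal F\cap\mathcal E_j$. The first has growth rate $\sigma_j$ and the second has growth rate at least $\sigma_j$. This contradicts the separation.

Thus $\mathbb P\mathcal E_{j-1}$ and $\mathbb P\mathcal E_j$ are consecutive attractors. The assertion follows from $\mathcal E_j\cap\mathcal F_{j-1}=\mathcal U\times V_j$. ∎

## 4. Time changes

This section shows that an equivalence maps orbit segments of duration $h$ to segments of duration $\tilde h$.

From now on $(\psi,\tilde\psi)$ stands for either $(\mathbb P\Phi^1,\mathbb P\tilde\Phi^1)$ or $(\mathbb PT,\mathbb P\tilde T)$. Proofs are written for the first pair. For the second, omit $u$ and $\gamma$ and read $\mathcal U$ as a point.

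**Lemma 4.1.** *(i) Every point has a neighborhood $W$ such that $\psi_h(W)$ is relatively compact.*

*(ii) Let $W$ be a neighborhood of $x$, and let $\eta:W\to[0,\infty)$ be continuous with $\eta(x)<h$. Then $\{\psi_{\eta(x')}x'\mid x'\in W\}$ is not relatively compact.*

*Proof.* (i) The operator $T(h)$ and the set $\varphi(h,0,\mathcal U)$ are compact. By (3.3), $\Phi^1_h$ maps bounded sets to relatively compact sets. By injectivity and continuity, its fiber component is bounded away from zero near any $(u,y,\gamma)$ with $(y,\gamma)\ne0$. The projection to the projective bundle is continuous and open, and (i) follows.

(ii) After shrinking $W$, we have $\eta\le h-\delta$ for some $\delta>0$. Write $x=(u,\mathbb P(y,\gamma))$. Choose an orthonormal sequence $f_k\in L^2$ supported in $[-\delta,0]$ and put $y_k=(0,f_k)\in M_2$. For a fixed small $\varepsilon>0$, all points $x_k=(u,\mathbb P(y+\varepsilon y_k,\gamma))$ lie in $W$. We may assume that $t_k=\eta(x_k)$ converges.

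The projective component of $\psi_{t_k}x_k$ is represented by the bounded sequence

$$v_k=\big(T(t_k)y+\gamma\varphi(t_k,0,u),\gamma\big)+\varepsilon\big(T(t_k)y_k,0\big),$$

whose first summand converges. If $\mathbb Pv_k$ had a convergent subsequence, then so would $v_k$, and hence $T(t_k)y_k$. But on $[-\delta-t_k,-t_k]\subset[-h,0]$ the $L^2$ component of $T(t_k)y_k$ equals $f_k(t_k+\cdot)$. Translations are strongly continuous, so $f_k$ would have a convergent subsequence. This is impossible. ∎

**Theorem 4.2.** *Let $H$ be a topological equivalence of $\psi$ and $\tilde\psi$. Then*

$$\tau_x(t+h)=\tau_x(t)+\tilde h$$

*for all regular $x$ and all $t\ge0$. In particular, if $H$ is a conjugacy, then $h=\tilde h$.*

*Proof.* Choose a neighborhood $W$ of $x$ which consists of regular points and for which $\psi_h(W)$ is relatively compact. By Lemma 2.2, $\eta(Hx'):=\tau_{x'}(h)$ is continuous on $H(W)$. The set

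$$\{\tilde\psi_{\eta(z)}z\mid z\in H(W)\}=H(\psi_hW)$$

is relatively compact, so Lemma 4.1(ii) gives $\tau_x(h)\ge\tilde h$. The same argument for $H^{-1}$ gives $\tau_x^{-1}(\tilde h)\ge h$. Hence $\tau_x(h)=\tilde h$ for all regular $x$, and (2.1) gives the formula. Regular points exist because there are nonreal roots, so the last assertion follows. ∎

**Corollary 4.3.** *Let $H$ be a topological equivalence of $\psi$ and $\tilde\psi$, and let $h=\tilde h=1$.*

*(i) For all $x$ and $t$ one has $|\tau_x(t)-t|\le1$. If $\psi_sx=x$, then $\tau_x(s)=s$.*

*(ii) There is an integer $d$ with $H(\mathcal U\times\mathbb PV_j)=\tilde{\mathcal U}\times\mathbb P\tilde V_{j+d}$ for all large $j$. For $\psi=\mathbb PT$, one has $H(\mathbb PV_j)=\mathbb P\tilde V_j$ for all $j\geq1$.*

*Proof.* (i) The increasing map $\tau_x$ fixes the nonnegative integers, which gives the bound. If $\psi_sx=x$, then $\tau_x(ks)=k\tau_x(s)$ for all $k\in\mathbb N$ by (2.1). The bound forces $\tau_x(s)=s$.

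(ii) By the uniform bound in (i), $H$ and $H^{-1}$ preserve the properties defining asymptotically compact attractors and their duals. They also preserve inclusions. Theorem 2.3(ii) yields $H(\mathcal A_l)=\tilde{\mathcal A}_l$, and hence $H(\mathcal M_l)=\tilde{\mathcal M}_l$ for all $l$. Now apply Proposition 3.2. ∎

## 5. The imaginary parts of the roots

In this section we prove that the roots cannot be moved horizontally by asymptotically constant amounts, except by a translation of the whole spectrum. The idea is that the term $\log\rho_k$ in (3.2) behaves like an independent variable. Together with $\rho_k$ it gives a complex parameter on which the roots depend holomorphically, and a real valued holomorphic function is locally constant.

Let $h=1$. Put $g=(e^{-2\pi\imath h_i})_{0\le i<p}$, and let $\Gamma$ be the closure of $\{g^k\mid k\in\mathbb N\}$ in the $p$-torus. This compact group has finitely many components, each a translate of a torus, possibly of dimension zero. Every $\phi\in\Gamma$ has $\phi_0=1$ and is the limit of $g^k$ along some sequence $k\to\infty$. Define

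$$w(\rho,L,\phi)=\Big(\big(\rho^{h_i-1}\phi_i\big)_{0\le i<p},\ \frac L\rho\Big).$$

Call a pair of real numbers $(\rho,L)$ *admissible* if $\rho>1$ and $\log\rho\le L\le2\log\rho$.

**Lemma 5.1.** *Let $R$ be a real valued, real analytic function near the origin of $\mathbb C^p\times\mathbb R$, and let $\Gamma'$ be a component of $\Gamma$. Then one of the following holds.*

*(a) $R(w(\rho,L,\phi))=0$ for all $\phi\in\Gamma'$ and all admissible $(\rho,L)$ with $\rho$ large.*

*(b) There are $\alpha\ge0$, an integer $q\ge0$, and a real trigonometric polynomial $a$, not identically zero on $\Gamma'$, such that*

$$R(w(\rho,L,\phi))=\rho^{-\alpha}L^q\,(a(\phi)+o(1))\quad\text{for }\rho\to\infty,$$

*uniformly for $\phi\in\Gamma'$ and admissible $(\rho,L)$.*

*Proof.* Expand $R(z,\ell)$ in an absolutely convergent power series in $z,\bar z,\ell$. At $w(\rho,L,\phi)$ the monomial $z^\beta\bar z^{\beta'}\ell^q$ equals $\rho^{-\alpha}L^q\phi^{\beta-\beta'}$, with weight

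$$\alpha=q+\sum_{i<p}(1-h_i)(\beta_i+\beta_i').$$

Since $\kappa:=1-h_{p-1}>0$, only finitely many monomials have weight below a given bound. Collecting terms, we obtain for large $\rho$

$$R(w(\rho,L,\phi))=\sum_{\alpha,q}a_{\alpha,q}(\phi)\,\rho^{-\alpha}L^q$$

with real trigonometric polynomials $a_{\alpha,q}$. If they all vanish on $\Gamma'$, then (a) holds.

Otherwise choose, among those that do not vanish, first the least $\alpha$ and then the greatest $q$. The other terms of weight $\alpha$ are $O(\rho^{-\alpha}L^{q-1})$. Each monomial of larger weight is $o(\rho^{-\alpha})$. Finally, $|w|=O(\rho^{-\kappa/2})$, so the absolute values of all monomials of degree at least $K$ sum to $O(\rho^{-K\kappa/2})$. Taking $K>2\alpha/\kappa$ gives (b). ∎

**Theorem 5.2.** *Consider two systems (1.1) with $h=\tilde h=1$ and invertible $A_p$, $\tilde A_{\tilde p}$. Suppose that, after deleting finitely many roots of each, there is a bijection $\lambda\mapsto\tilde\lambda$ between their roots such that $\tilde\lambda-\lambda$ is real and tends to $c\in\mathbb R$ as $|\lambda|\to\infty$. Then $n=\tilde n$ and $\tilde\chi(\lambda+c)=\chi(\lambda)$ for all $\lambda$.*

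*Proof.* By (S2) we may assume $c=0$. After inserting zero matrices, both systems have the same delays. Lemma 3.1, Hurwitz's theorem, and $\tilde\lambda-\lambda\to0$ show that $F_0$ and $\tilde F_0$ have the same zeros with the same multiplicities. In particular, $n=\tilde n$.

**Step 1:** We encode each cluster of roots by a polynomial.

Fix a zero $\zeta^*$ of $F_0$, of multiplicity $\nu$, and a closed disc $D$ centered at $\zeta^*$ which contains no other zero. For $w=(z,\ell)\in\mathbb C^p\times\mathbb C$ put

$$F(\zeta,w)=\det\Big((\imath-\ell+z_0\zeta)I-\sum_{i<p}z_ie^{-h_i\zeta}A_i-e^{-\zeta}A_p\Big).$$

Then $F(\cdot,0)=F_0$. For small $w$, the function $F(\cdot,w)$ has $\nu$ zeros in $D$. Let $Q_w$ be the monic polynomial with these zeros, and define $\tilde Q_w$ likewise. By the Weierstrass preparation theorem their coefficients are holomorphic in $w$, and

$$Q_0=\tilde Q_0=(\zeta-\zeta^*)^\nu .$$

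With $w_k=w(\rho_k,\log\rho_k,g^k)$, formula (3.2) reads $\rho_k^{-n}\chi(\Lambda_k+\zeta)=F(\zeta,w_k)$.

Call two monic polynomials of degree $\nu$ *matched* if their zeros can be paired so that all differences are real. The zeros of $Q_{w_k}$ tend to the center of $D$, and $\tilde\lambda-\lambda\to0$. Hence $Q_{w_k}$ and $\tilde Q_{w_k}$ are matched for all large $k$. We claim that

$$Q_{w_k}=\tilde Q_{w_k}\quad\text{for all large }k. \tag{5.1}$$

In Steps 2 and 3 we suppose that (5.1) fails.

**Step 2:** There is $\phi\in\Gamma$ such that $Q_w$ and $\tilde Q_w$ are matched and different at $w=w(\rho,L,\phi)$ for *all* admissible $(\rho,L)$ with $\rho$ large.

The matched pairs form the image of a real linear subspace of $\mathbb C^{2\nu}$ under the polynomial map from zeros to coefficients. By the Tarski–Seidenberg theorem [5, Chapter 2], this image is semialgebraic. Thus membership is decided by the signs, in $\{-,0,+\}$, of finitely many real polynomials. Substituting the coefficients of $Q_w$ and $\tilde Q_w$ gives real analytic functions $R_1(w),\dots,R_J(w)$. Let $R_0(w)$ be the squared distance between the two coefficient vectors.

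Since (5.1) fails, some component $\Gamma'$ contains $g^k$ for infinitely many $k$ with $R_0(w_k)\neq0$. Apply Lemma 5.1 to $R_0,\dots,R_J$ on $\Gamma'$. The function $R_0$ falls under (b). The coefficients $a$ of the functions falling under (b) are nonzero analytic functions on the connected manifold $\Gamma'$. Hence there is $\phi\in\Gamma'$ at which none of them vanishes.

Each $R_j$ therefore has constant sign on the set of points $w(\rho,L,\phi')$ with $\phi'\in\Gamma'$ close to $\phi$, $(\rho,L)$ admissible, and $\rho$ large. The sign of $R_0$ is positive. Since $\Gamma'$ is open in $\Gamma$, this set contains $w_k$ for infinitely many $k$. The polynomials are matched at these $w_k$ for large $k$, and hence on the whole set.

**Step 3:** We introduce a holomorphic parameter and reach a contradiction.

Fix $\phi$ as in Step 2 and put $\phi_p=1$. Using principal branches, $w(\rho,L,\phi)$ is defined for complex $L$ and $\rho$ with $\operatorname{Re}\rho>0$. Direct substitution gives

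$$\rho^nF\big(\xi+\log\rho,\,w(\rho,L,\phi)\big)=\det\Big((\imath\rho-L+\log\rho+\xi)I-\sum_{i=0}^p\phi_ie^{-h_i\xi}A_i\Big). \tag{5.2}$$

The right hand side depends on $(\rho,L)$ only through $\imath\rho-L+\log\rho$.

Put $Q^s=Q_{w(s,\log s,\phi)}$ and $\tilde Q^s=\tilde Q_{w(s,\log s,\phi)}$. Their coefficients are holomorphic on a half plane $\operatorname{Re}s>\rho_*$, and both polynomials tend to $(\zeta-\zeta^*)^\nu$ as $s\to+\infty$. For admissible $(\rho,L)$ let

$$s=\rho+\imath(L-\log\rho).$$

Then $(\rho,L)$ and $(s,\log s)$ give the same right hand side in (5.2). Moreover, $\log(s/\rho)\to0$ as $\rho\to\infty$. So for large $\rho$ the zeros of $Q^s$ are those of $Q_{w(\rho,L,\phi)}$ translated by $\log(s/\rho)$. The same translation applies to $\tilde Q$. By Step 2, after increasing $\rho_*$, the polynomials $Q^s$ and $\tilde Q^s$ are matched and different on the open set

$$\{s\mid\operatorname{Re}s>\rho_*,\ 0<\operatorname{Im}s<\log\operatorname{Re}s\}.$$

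Choose a small disc in this set on which the numbers of distinct zeros of $Q^s$ and of $\tilde Q^s$ are constant. There the zeros are holomorphic functions $\xi_l(s)$ and $\tilde\xi_l(s)$, $l=1,\dots,\nu$. For each permutation $\pi$, consider the closed subset on which all $\tilde\xi_{\pi(l)}-\xi_l$ are real. These finitely many sets cover the disc, so one of them contains a smaller disc. By the open mapping theorem, the differences are constant there. Since $Q^s\ne\tilde Q^s$, one of the constants, say $c'$, is nonzero.

The resultant of $Q^s(\zeta)$ and $\tilde Q^s(\zeta+c')$ thus vanishes on a disc, and hence on the half plane. Letting $s\to+\infty$ shows that $(\zeta-\zeta^*)^\nu$ and $(\zeta+c'-\zeta^*)^\nu$ have a common zero. This contradiction proves (5.1).

**Step 4:** We recover the characteristic function.

Apply (5.1) to $\zeta_1,\dots,\zeta_n$. By Lemma 3.1, $\chi$ and $\tilde\chi$ have the same zeros, with finitely many exceptions. Both are entire of exponential type. Hadamard's factorization theorem gives nonzero polynomials $q_1,q_2$ and $b\in\mathbb C$ with

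$$q_1(\lambda)\tilde\chi(\lambda)=q_2(\lambda)e^{b\lambda}\chi(\lambda).$$

Expanding the determinant yields

$$\chi(\lambda)=\det(\lambda I-A_0)+\sum_{0<\vartheta<n}c_\vartheta(\lambda)e^{-\vartheta\lambda}+(-1)^n\det A_p\;e^{-n\lambda}, \tag{5.3}$$

a finite sum with polynomials $c_\vartheta$, and similarly for $\tilde\chi$. Distinct exponentials are linearly independent over the polynomials. Comparing the extreme exponents gives $b=0$. The coefficients of $e^{-n\lambda}$ then show that $q_1/q_2$ is constant. The terms without an exponential show that the constant is $1$. ∎

## 6. Rigidity on the Poincaré bundle

This section combines Sections 4 and 5. As in the finite dimensional theory [1, 3], frequencies are read off from periodic orbits. Because of the infinite dimensional factor $\mathcal U$, we compare multiplicities by the Borsuk–Ulam theorem.

**Lemma 6.1.** *In the situation of Corollary 4.3, let $j$ be large. Then the zeros of $\chi$ with real part $\sigma_j$ and the zeros of $\tilde\chi$ with real part $\tilde\sigma_{j+d}$ have the same imaginary parts, with the same multiplicities.*

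*Proof.* The space $\mathcal U\times\mathbb S(M_2\times\mathbb R)$ is simply connected and locally path connected, because $\mathcal U$ is convex. It is therefore the universal cover of the projective Poincaré bundle. Thus $H$ lifts to a homeomorphism $\hat H$ of the sphere bundles which commutes with $(u,v)\mapsto(u,-v)$. By uniqueness of path lifting, $\hat H$ is an equivalence of the induced semiflows, with the same time changes.

Let $C=A|_{V_j}-\sigma_jI$ and $\tilde C=\tilde A|_{\tilde V_{j+d}}-\tilde\sigma_{j+d}I$. Their eigenvalues are imaginary. For large $j$ they are nonzero, by Lemma 3.1. Fix a constant control $u_0$, and let $f(y)$ be the sphere component of $\hat H(u_0,y)$. By Corollary 4.3(ii), $f:\mathbb SV_j\to\mathbb S\tilde V_{j+d}$ is an odd continuous map, and

$$f(\mathbb Se^{tC}y)=\mathbb Se^{\tau_x(t)\tilde C}f(y)\quad\text{for }t\ge0,\ x=(u_0,\mathbb Py). \tag{6.1}$$

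Fix $\omega>0$ and put $s=\pi/\omega$. Let $K$ and $\tilde K$ be the generalized eigenspaces of $e^{sC}$ and $e^{s\tilde C}$ for the eigenvalue $-1$. Let $\tilde K'$ be the spectral complement of $\tilde K$ in $\tilde V_{j+d}$. These subspaces are invariant under the linear flows. We claim that $f(y)\notin\tilde K'$ for all $y\in\mathbb SK$.

Suppose that $f(y)\in\tilde K'$. On $K$ we have $e^{sC}=-(I+E)$ with $E$ nilpotent. Let $q$ be maximal with $E^qy\neq0$. Then

$$\mathbb Se^{2ksC}y\to y_*:=\mathbb SE^qy\quad\text{for }k\to\infty,\qquad e^{sC}y_*=-y_* .$$

By (6.1) and continuity, $f(y_*)\in\tilde K'$. The point $x_*=(u_0,\mathbb Py_*)$ has period $s$, so $\tau_{x_*}(s)=s$ by Corollary 4.3(i). Now (6.1) gives

$$\mathbb Se^{s\tilde C}f(y_*)=f(-y_*)=-f(y_*).$$

All eigenvalues of $e^{s\tilde C}$ have modulus one, so $f(y_*)\in\tilde K$. This contradiction proves the claim.

The $\tilde K$ component of $f$ is thus an odd continuous map $\mathbb SK\to\tilde K\setminus\{0\}$. The Borsuk–Ulam theorem gives $\dim K\le\dim\tilde K$, and $H^{-1}$ gives the reverse inequality. Write $\nu(\omega)$ and $\tilde\nu(\omega)$ for the algebraic multiplicities of $\imath\omega$ for $C$ and $\tilde C$. We have shown that

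$$\sum_{l=1,3,5,\dots}\nu(l\omega)=\sum_{l=1,3,5,\dots}\tilde\nu(l\omega)\quad\text{for all }\omega>0 .$$

If $\nu\ne\tilde\nu$, this fails at the largest $\omega$ where they differ. ∎

**Theorem 6.2.** *Consider two systems (1.1) with invertible $A_p$ and $\tilde A_{\tilde p}$. Suppose that $\mathbb P\Phi^1$ and $\mathbb P\tilde\Phi^1$ are topologically equivalent, or that $\mathbb PT$ and $\mathbb P\tilde T$ are topologically equivalent. Then $n=\tilde n$, and there is $c\in\mathbb R$ with*

$$\tilde h^{\,n}\,\tilde\chi\Big(\frac{\lambda+c}{\tilde h}\Big)=h^n\,\chi\Big(\frac\lambda h\Big)\quad\text{for all }\lambda\in\mathbb C .$$

*If the equivalence is a conjugacy, then also $h=\tilde h$.*

*Proof.* The last assertion is part of Theorem 4.2. For the others, (S1) allows us to assume $h=\tilde h=1$. Lemma 6.1 gives a bijection $\lambda\mapsto\tilde\lambda$ between all but finitely many roots, with

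$$\tilde\lambda-\lambda=\tilde\sigma_{j+d}-\sigma_j\quad\text{if }\operatorname{Re}\lambda=\sigma_j .$$

It also shows that $N(\sigma_j)-\tilde N(\tilde\sigma_{j+d})$ is constant for large $j$. By (3.1),

$$\tilde\sigma_{j+d}-\sigma_j\to c:=\log\frac{\sum_l|\tilde\mu_l|}{\sum_l|\mu_l|}.$$

Theorem 5.2 completes the proof. ∎

**Corollary 6.3.** *Consider systems (1.1) with $\det A_p\ne0$.*

*(i) The number $h^ne^{-h\operatorname{tr}A_0}\det A_p$ is an invariant of topological equivalence, both for $\mathbb P\Phi^1$ and for $\mathbb PT$. Replacing $A_p$ by $(1+\varepsilon)A_p$, $\varepsilon\ge0$, therefore gives pairwise inequivalent semiflows. In particular, neither semiflow is ever structurally stable under perturbation of the coefficients.*

*(ii) Every scalar equation with $p$ positive delays and nonzero coefficients at these delays is topologically equivalent on projective space to exactly one equation*

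$$\dot x(t)=\sum_{i=1}^pa_ix(t-h_i),\qquad a_i\neq0,\quad0<h_1<\dots<h_p=1 .$$

*Thus these equations have exactly $2p-1$ real moduli. Different normal forms are also inequivalent on the Poincaré bundle, whatever control terms are added.*

*Proof.* Normalize $h=\tilde h=1$. By (5.3), the identity $\tilde\chi(\lambda+c)=\chi(\lambda)$ implies

$$\operatorname{tr}\tilde A_0=\operatorname{tr}A_0+nc,\qquad\det\tilde A_{\tilde p}=e^{nc}\det A_p . \tag{6.2}$$

This gives (i). In (ii), the normal form is reached by (S1) and (S2). For two equivalent normal forms, (6.2) gives $c=0$. Hence their characteristic functions, and so their coefficients and delays, coincide. ∎

The next example shows that the moduli need not be visible on any of the finite dimensional attractors.

**Example 6.4.** Consider $\dot x(t)=bx(t-1)$ with $b>0$. By Corollary 6.3, the semiflows on $\mathbb PM_2$ are pairwise inequivalent. Nevertheless, for each $j$ their restrictions to $\mathbb PV_j^+$ are all topologically equivalent.

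Indeed, the solutions of $\lambda e^\lambda=b$ are simple, and exactly one is real. The relation $|\lambda|=be^{-\operatorname{Re}\lambda}$ shows that the real root has the largest real part and that only conjugate roots share a real part. Thus $\dim V_1=1$ and $\dim V_l=2$ for $l\ge2$.

The nonwandering set in $\mathbb PV_j^+$ consists of the equilibrium $\mathbb PV_1$ and the periodic orbits $\mathbb PV_2,\dots,\mathbb PV_j$. They are hyperbolic because the $\sigma_l$ are distinct. The unstable manifold of $\mathbb PV_l$ is open in $\mathbb P(V_1\oplus\dots\oplus V_l)$, and the stable manifold of $\mathbb PV_k$ is open in $\mathbb P(V_k\oplus\dots\oplus V_j)$. They meet only for $k\le l$, and then transversally. So the flow is Morse–Smale, hence structurally stable by Palis and Smale [13].

This argument applies to all real parts $\sigma_1>\dots>\sigma_j$ and all positive frequencies on $V_2,\dots,V_j$. These parameters form a connected set, so all the flows are equivalent.

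## 7. Linear similarity and hyperbolic systems

In this section we turn a topological equivalence on projective space into a linear one when $A_p$ has simple eigenvalues. The intertwining operator will be a power series in the following commuting operators.

**Lemma 7.1.** *Let $h=1$ and $\sigma_{j+1}<0$. Then $Z:=T(1)^{-1}A^{-1}$ is a bounded operator on $V_j^-$ which commutes with $T(t)$. For $0\le i<p$, the spectral radius of $Z_i:=T(1-h_i)Z$ on $V_j^-$ tends to zero as $j\to\infty$. On an eigenvector for the root $\lambda$, the operator $Z_i$ acts as multiplication by $z_i(\lambda):=e^{-h_i\lambda}/\lambda$.*

*Proof.* First we show $D(A)\subset T(1)M_2$. Given $f\in W^{1,2}$, put $x(t)=f(t-1)$ on $[0,1]$. Define $x$ on $[-1,0)$ by

$$x(t-1)=A_p^{-1}\Big[\dot x(t)-\sum_{i<p}A_ix(t-h_i)\Big],\qquad0\le t<1,$$

working backward in steps of length $1-h_{p-1}$. The resulting initial state lies in $M_2$, and $T(1)$ maps it to $(f(0),f)$.

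The operator $A$ is boundedly invertible on $V_j^-$. Since $T(1)$ is injective and commutes with $P_j$, preimages of elements of $V_j^-$ lie in $V_j^-$. Thus $Z$ maps all of $V_j^-$ into $V_j^-$. It is closed, hence bounded, and it commutes with $T(t)$ by injectivity of $T(1)$.

Increasing $j$ restricts $Z$ to a smaller subspace and does not increase its norm. From $Z_i^k=T(k(1-h_i))Z^k$, the spectral radius of $Z_i$ is at most $\|Z\|e^{(1-h_i)\sigma_{j+1}}$, which tends to zero. The action on eigenvectors follows from the definition. ∎

**Theorem 7.2.** *Consider two systems (1.1) with invertible $A_p$ and $\tilde A_{\tilde p}$, and suppose that the eigenvalues of $A_p$ are simple. The following are equivalent.*

*(i) The semiflows $\mathbb PT$ and $\mathbb P\tilde T$ are topologically equivalent.*

*(ii) One has $n=\tilde n$, and (1.2) holds for some $c\in\mathbb R$. For each of the finitely many multiple roots $\lambda$, the Jordan blocks of $A$ at $\lambda$ and of $\tilde A$ at $(h\lambda+c)/\tilde h$ have the same sizes.*

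*(iii) There are $c\in\mathbb R$ and a bounded linear isomorphism $S:M_2\to\tilde M_2$ with*

$$\tilde T(\tilde ht)\,S=e^{ct}\,S\,T(ht)\quad\text{for all }t\ge0 .$$

*The constant $c$ is the same in (ii) and (iii).*

*Proof.* Normalize $h=\tilde h=1$. The numbers $\zeta_1,\dots,\zeta_n$ are distinct, so by Lemma 3.1 all but finitely many roots are simple. If (iii) holds, then $\mathbb PS$ is a conjugacy, which gives (i).

**(i) implies (ii).** Theorem 6.2 gives (1.2), hence $\tilde\sigma_j=\sigma_j+c$. By Corollary 4.3, the equivalence $H$ maps $\mathbb PV_j$ onto $\mathbb P\tilde V_j$. On these compact sets the semiflows are flows, and we remove the time change by the usual averaging device. Put

$$\beta(x)=\int_0^1(\tau_x(t)-t)\,dt,\qquad H'(x)=\tilde\psi_{\beta(x)}Hx\qquad\text{for }x\in\mathbb PV_j .$$

By Theorem 4.2, $\tau_x(t)-t$ has period $1$ in $t$. With (2.1), this gives $\beta(\psi_sx)=\beta(x)+s-\tau_x(s)$, and therefore $H'\psi_s=\tilde\psi_sH'$.

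The function $\beta$ is bounded and is continuous at regular points. Hence $H'$ is continuous, also at equilibria. The map $H$ induces a bijection of orbits which preserves periods by Corollary 4.3(i). So the equivariant map $H'$ sends each orbit bijectively onto its image under $H$. Thus $H'$ is a continuous bijection of compact spaces, hence a conjugacy. By Theorem 2.4, $A|_{V_j}+cI$ is similar to $\tilde A|_{\tilde V_j}$ for every $j$.

**(ii) implies (iii).** By (S2) we may assume $c=0$, so that $\chi=\tilde\chi$. We may also assume that the delays coincide. Lemma 3.1 gives $F_0=\tilde F_0$, so $A_p$ and $\tilde A_p$ have the same simple eigenvalues. Choose a real matrix $G_0$ with $\tilde A_p=G_0A_pG_0^{-1}$.

For $z\in\mathbb C^p$ put

$$M(z)=A_p^{-1}\Big(I-\sum_{i<p}z_iA_i\Big),$$

and define $\tilde M(z)$ likewise. With $z(\lambda)=(z_i(\lambda))_{i<p}$,

$$\Delta(\lambda)=\lambda A_p\Big(M(z(\lambda))-\frac{e^{-\lambda}}\lambda I\Big). \tag{7.1}$$

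Fix disjoint closed discs of equal radius centered at the numbers $1/\mu_l$. For small $z$, each contains exactly one eigenvalue of $M(z)$ and one of $\tilde M(z)$. Let $\Pi_l(z)$ and $\tilde\Pi_l(z)$ be the corresponding rank one spectral projections, and set

$$G(z)=\sum_{l=1}^n\tilde\Pi_l(z)\,G_0\,\Pi_l(z)=\sum_{\beta\in\mathbb N_0^p}G_\beta z^\beta .$$

Then $G(0)=G_0$. Choose $\delta>0$ so that the projections are defined and holomorphic, and $G$ is invertible, on the polydisc $|z_i|<2\delta$. There $G(z)$ maps the range of $\Pi_l(z)$ onto the range of $\tilde\Pi_l(z)$. The matrices $G_\beta$ are real, since $G(\bar z)=\overline{G(z)}$.

Choose $j$ so large that all roots with real part below $\sigma_j$ are simple, and all $Z_i$ on $V_j^-$ and $\tilde Z_i$ on $\tilde V_j^-$ have spectral radius less than $\delta$. Let matrices act pointwise on $M_2=\tilde M_2$. Since $\|Z^\beta\|=O(\delta^{|\beta|})$ for $Z^\beta:=\prod_{i<p}Z_i^{\beta_i}$, the series

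$$S^-=\sum_\beta G_\beta Z^\beta:V_j^-\to\tilde M_2$$

converges in norm to a real bounded operator. Define $\tilde S^-$ on $\tilde V_j^-$ in the same way from $G(z)^{-1}$ and the $\tilde Z_i$.

Let $\lambda$ be a root with $\operatorname{Re}\lambda<\sigma_j$. Then $|z_i(\lambda)|<\delta$ by Lemma 7.1. By (7.1), $e^{-\lambda}/\lambda$ is an eigenvalue of both $M(z(\lambda))$ and $\tilde M(z(\lambda))$. It lies in one disc, say the $l$-th. So $\ker\Delta(\lambda)$ and $\ker\tilde\Delta(\lambda)$ are the ranges of $\Pi_l(z(\lambda))$ and $\tilde\Pi_l(z(\lambda))$. For $v\in\ker\Delta(\lambda)$ we obtain

$$S^-(v,e^{\lambda\cdot}v)=(\tilde v,e^{\lambda\cdot}\tilde v),\qquad\tilde v=G(z(\lambda))v\in\ker\tilde\Delta(\lambda).$$

Thus $S^-$ maps each eigenvector of $A$ in $V_j^-$ to an eigenvector of $\tilde A$ with the same eigenvalue, and $\tilde S^-$ maps it back.

These eigenvectors span dense subspaces of $V_j^-$ and $\tilde V_j^-$. Indeed, the generalized eigenvectors are complete, $I-P_j$ is bounded, and the roots in question are simple. Hence $S^-$ is an isomorphism of $V_j^-$ onto $\tilde V_j^-$ with inverse $\tilde S^-$, and it intertwines the semigroups.

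By (ii), the finite dimensional operators $A|_{V_j^+}$ and $\tilde A|_{\tilde V_j^+}$ are similar through a real isomorphism $S^+$. Then $S=S^+\oplus S^-$ satisfies (iii). ∎

Finally, we return to the conjugacy of [6]. Recall that a system is hyperbolic if it has no root on the imaginary axis.

**Corollary 7.3.** *Consider two hyperbolic systems (1.1) with invertible $A_p$ and $\tilde A_{\tilde p}$, the same control range, $h=\tilde h$, and $\operatorname{tr}A_0=\operatorname{tr}\tilde A_0$. Suppose that the eigenvalues of $A_p$ and the zeros of $\chi$ are simple. Then $\mathbb P\Phi^1$ and $\mathbb P\tilde\Phi^1$ are topologically equivalent if and only if $\chi=\tilde\chi$. In that case the lifts $\Phi^1$ and $\tilde\Phi^1$ are conjugate by a fiberwise linear map.*

*Proof.* An equivalence gives (1.2), and the trace condition forces $c=0$ by (6.2). Hence $\chi=\tilde\chi$.

Conversely, let $\chi=\tilde\chi$. Then $n=\tilde n$ by (5.3), and Theorem 7.2 gives $S$ with $\tilde T(t)S=ST(t)$. By [6, Proposition 7.3] there is a continuous map $e:\mathcal U\to M_2$ with $\varphi(t,e(u),u)=e(\theta_tu)$. By (3.3), the map $(u,y,\gamma)\mapsto(u,y-\gamma e(u),\gamma)$ conjugates $\Phi^1$ to the semiflow $(\theta_tu,T(t)y,\gamma)$. The same holds for the second system. Therefore

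$$(u,y,\gamma)\mapsto\big(u,\;S(y-\gamma e(u))+\gamma\tilde e(u),\;\gamma\big)$$

conjugates the lifts, and it descends to the Poincaré bundles. ∎

**Remark 7.4.** The implication from (ii) to (iii) in Theorem 7.2 can fail when $A_p$ has a multiple eigenvalue. Let $E$ be a nonzero nilpotent $2\times2$ matrix, and compare

$$\dot x(t)=Ex(t)+x(t-1)\qquad\text{and}\qquad\dot x(t)=(I+E)x(t-1).$$

Both have $\chi(\lambda)=(\lambda-e^{-\lambda})^2$ and one Jordan block of size two at every root. Since $0$ is not a root, the proof of Lemma 7.1 defines $Z$ on all of $M_2$ and gives $Z=A_1^{-1}(I-A_0A^{-1})$. The operator $A^{-1}$ is compact, so $Z-I$ is compact for the first equation and not for the second. A relation as in (iii) would have $c=0$ and would intertwine these operators.

**Remark 7.5.** Two questions are not settled here. When $A_p$ has multiple eigenvalues, Theorem 6.2 applies, but we do not know whether topological equivalence on projective space still implies (iii). On the Poincaré bundle, we do not determine which nonzero translations $c$ occur in (1.2). On $\mathbb PM_2$ all of them occur, by (S2).
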